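# Estimating Conditional Average Treatment Effects from Few Recorded Treatments: Minimax Rates under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many studies, outcomes are available for $N$ individuals, while treatments are recorded for only $n$ of them, and these have a different covariate distribution. We determine, up to a logarithmic factor, the minimax rate for estimating conditional average treatment effects (CATE) in this setting. The propensity score, the recording mechanism and the noise law are unknown and depend on the covariates. An estimator that discards the outcomes of incomplete records cannot beat the rate $n^{-2\beta/(2\beta+D)}$, where $\beta$ is the smoothness of the outcome regressions and $D$ measures the shift. We show that this is not the true price of the shift. Suppose that the variance and third moment of the noise have smoothness $\eta\ge\beta$ and that the CATE crosses zero regularly. In dimension $d$, the minimax rate is then $N^{-2\beta/(2\beta+d)}+n^{-2\eta/(2\eta+D)}$ whenever $\beta\le d/2$ and $\eta\ge D/2$. Outside this range, individuals with small effects dominate the error, and we obtain those rates too. One estimator attains all of them without knowing $\eta$ or $D$. The gain occurs although the incomplete records alone do not identify the CATE, even up to sign.

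## 1 INTRODUCTION

Conditional average treatment effects (CATE) describe who benefits from an intervention. They are usually estimated by comparing treated and untreated individuals. In surveys and medical records, however, the treatment is often the variable that was not recorded (Kennedy, 2020).

Kuzmanovic, Hatt and Feuerriegel (2023) pointed out that this creates a second covariate shift, between individuals with and without a recorded treatment. They bounded the CATE error by a sum that includes the distance between these two populations, and they designed MTRNet to reduce that distance. Their bound leaves the underlying question open: *how much accuracy must be lost to missing treatments and to this shift?*

We answer this question in a nonparametric model. The answer depends on the outcomes of the incomplete records, which MTRNet does not use. An unrecorded treatment adds variance and skewness to the outcome. These contributions are confounded with the unknown variance and skewness of the noise. However, if the noise varies more smoothly than the effect, complete records are needed only to separate the two on a coarse scale, and incomplete records supply the fine detail. The main difficulty lies where the CATE changes sign, because both contributions vanish there.

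Our **contributions** are:

1. We derive the minimax rate for all $n\le N$ and every shift exponent $D$, up to a factor $\log^2N$. It has phase transitions at $\beta=d/2$ and $\eta=D/2$.
2. We show that MTRNet, deletion and re-weighting are polynomially suboptimal when the noise is smoother than the effect and treatments are rarely recorded. A polynomially small fraction of recorded treatments can give the complete-data rate.
3. We construct an estimator that adapts to the smoothness of the noise and to the shift.

## 2 RELATED WORK

Three lines of work are relevant.

**(i) Treatment effects with missing treatments.** Kennedy (2020) developed efficient estimators of average effects. After Kuzmanovic et al. (2023), CATE estimation was studied by Sundberg et al. (2026) for treatment allocation, by Lim and Reiter (2026) through Bayesian imputation, and by Zuo et al. (2026) under nonignorable missingness. With complete data, minimax rates were obtained by Kennedy et al. (2024), Liu and Neykov (2026), and Hou and Li (2026). Those rates describe the cost of rough confounding. We take the propensity score to be at least as smooth as the outcome regressions and study the cost of missing treatments.

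**(ii) Mixtures of regressions.** An incomplete record is drawn from a two-component mixture. Chen et al. (2008) used second and third moments to identify the effect of a misclassified binary regressor. Huang et al. (2013), Kitamura and Laage (2018), and Aragam and Yang (2023) study nonparametric mixtures of regressions. Our crossing condition is a version of the transversality condition of Huang et al. Heinrich and Kahn (2018) quantify the information lost when components merge, and Castelli and Cover (1996) compare labeled and unlabeled samples. These works concern identified mixtures. Ours is not identified, since its weights and its noise law both vary nonparametrically.

**(iii) Transfer learning.** We measure the shift by the transfer exponent of Kpotufe and Martinet (2021). Rates with one term for each sample also arise when two regression functions differ by a smoother offset (Du et al., 2017). In our problem the link between the samples is nonlinear and singular on the decision boundary, which produces new rates.

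## 3 PROBLEM SETUP

We observe $N\ge3$ independent copies of $(X,Y,R,RT)$. Here $X\in\mathcal X=[0,1]^d$ are covariates, $T\in\{0,1\}$ is the treatment, and $R=1$ means that the treatment is recorded. With potential outcomes $Y_0,Y_1$, put
$$\mu_j(x)=\mathbb E[Y_j\mid X=x],\qquad \tau=\mu_1-\mu_0,\qquad \pi(x)=\mathbb P(T=1\mid X=x),\qquad \xi=Y-\mu_T(X).$$
The loss is $\epsilon_{\rm PEHE}(\hat\tau)=\int(\hat\tau-\tau)^2\,d\mathbb P_X$.

Fix a sufficiently large constant $L$. The Hölder norm $\|f\|_{C^s}$ uses derivatives up to order $\lceil s\rceil-1$. Let $\mathcal H(s)$ contain the functions with $\|f\|_{C^{s'}}\le L$ for all $s'\le s$. These balls are nested and compact in the supremum norm. A dyadic cube is denoted by $Q$ and its side by $\ell$, and $\|f\|_Q=\sup_Q|f|$.

**Assumption 1** *(Identification and boundedness).* $Y=Y_T$, $(Y_0,Y_1)\perp T\mid X$, and $R\perp(T,Y_0,Y_1)\mid X$. Further, $|Y|\le L$, $1/L\le\pi\le1-1/L$, and $X$ has a density between $1/L$ and $L$.

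**Assumption 2** *(Covariate shift).* For some $1\le n\le N$ and $D\ge d$, every dyadic cube satisfies
$$N\,\mathbb P(R=1,\ X\in Q)\ge n\ell^D/L .$$

A recording probability of order $n/N$ everywhere gives $D=d$. For $D>d$, some subpopulations may be recorded far less often than others.

**Assumption 3** *(Smoothness).* Let $\beta>1$ and $\alpha,\eta\ge\beta$.

1. $\mu_0,\mu_1\in\mathcal H(\beta)$ and $\pi\in\mathcal H(\alpha)$.
2. $\mathbb E[\xi^2\mid X,T]=\sigma^2(X)$ and $\mathbb E[\xi^3\mid X]=\kappa(X)$, with $\sigma^2,\kappa\in\mathcal H(\eta)$.

The two arms have equal variances if, for example, $Y_1-Y_0=\tau(X)$. Equality is not needed when $\alpha\ge\eta$ (Section 4).

We say that $f$ *crosses zero regularly* with constant $c$ if, whenever $|f(x)|<c$, some coordinate $j$ satisfies $c\le x_j\le1-c$ and $|\partial_jf(x)|\ge c$.

**Assumption 4** *(Crossing).* $\tau$ crosses zero regularly with constant $1/L$.

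This allows effects that stay away from zero. It is also generic. For smooth $f$, Sard's theorem on each face of $\mathcal X$ shows that $f-y$ crosses zero regularly for almost every $y\in\mathbb R$.

Let $\mathcal P$ be the class given by Assumptions 1–4. Constants in $\lesssim$ depend only on $d,D,\alpha,\beta,\eta,L$.

To see what an incomplete record reveals, define
$$m=\mu_0+\pi\tau,\qquad u=\sqrt{\pi(1-\pi)}\,\tau,\qquad \psi=\frac{1-2\pi}{\sqrt{\pi(1-\pi)}},$$
so that $\tau=u\sqrt{4+\psi^2}$. Since $Y=m+(T-\pi)\tau+\xi$, the conditional variance and third central moment of $Y$ given $X$ are
$$K_2=u^2+\sigma^2,\qquad K_3=u^3\psi+\kappa. \tag{1}$$
An error in $u$ is therefore visible with weight $|u|$, and an error in $\psi$ with weight $|u|^3$. We index these two parts of the problem by $k=1$ and $k=3$.

## 4 THEORY: MINIMAX RATE

We derive the rate in three steps.

- *Step 1.* We translate small local residuals into constraints on the errors in $u$ and $\psi$ (Lemma 1).
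- *Step 2.* We solve these constraints, including where the weights vanish (Lemma 2).
- *Step 3.* We construct effects that neither kind of record can distinguish (Lemma 3).

Together these give Theorem 1. All proofs are in Supplement A.

Put $r_1=\beta$ and $r_3=\alpha\wedge\eta$. For $k\in\{1,3\}$ and $r=r_k$, define
$$b=r\vee(\eta-k),\qquad s_k=N^{-\frac1{2r+d+2k}}\wedge n^{-\frac1{2r+D}},$$
$$\mathcal R_k(n,N)=N^{-\frac{2r}{2r+d}}+N^{-\frac12}s_k^{\,r-\frac d2}+n^{-\frac{2\eta}{2\eta+D}}+n^{-\frac{\eta+b}{2b+D}},\qquad \mathcal R=\mathcal R_1+\mathcal R_3. \tag{2}$$
The second term is at most the first if $r\le d/2$. The fourth is at most the third if $\eta\ge D/2$. Every term is at most $n^{-2r/(2r+D)}$.

**Step 1.** Let $\Theta_\eta$ be the set of candidates
$$\theta=(\mu_0,\mu_1,\pi,\sigma^2,\kappa)\in\mathcal H(\beta)^2\times\mathcal H(\alpha)\times\mathcal H(\eta)^2,\qquad 1/L\le\pi\le1-1/L.$$
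A candidate predicts the conditional means of $(Y,Y^2,Y^3)$ and of $V=(T,TY,(1-T)Y)$ to be
$$M=(m,\ m^2+K_2,\ m^3+3mK_2+K_3),\qquad \Lambda=(\pi,\ \pi\mu_1,\ (1-\pi)\mu_0).$$
Let $\mathbb A_Q$ be the average over the $N_Q$ records in $Q$. Let $\mathbb B_Q$ be the average over the $n_Q$ complete records in $Q$. A candidate is *admissible* if
$$\big|\mathbb A_Q[P\,(Y^j-M_j)]\big|\le\lambda\sqrt{\frac{\log N}{N_Q}},\qquad \big|\mathbb B_Q[P\,(V_j-\Lambda_j)]\big|\le\lambda\sqrt{\frac{\log N}{n_Q}} \tag{3}$$
for $j=1,2,3$, all dyadic cubes with $\ell\ge1/N$, and all monomials $P(x)=((x-x_Q)/\ell)^\nu$ with $|\nu|<\beta$. Here $x_Q$ is a corner of $Q$, empty averages are skipped, and $\lambda$ is a large constant depending only on $L,d,\beta$.

Write $\tilde N=N/\log N$, $\tilde n=n/\log N$ and $\delta_N=\tilde N^{-\beta/(2\beta+d)}$. For a large constant $C_0$, call a cube *$\mathbb A$-large* if $\tilde N\ell^d\ge C_0$ and *$\mathbb B$-large* if $\tilde n\ell^D\ge C_0$. Primes denote quantities computed from a candidate $\theta'$.

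**Lemma 1** *Let Assumptions 1–3 hold. With probability at least $1-1/N$, the true $\theta$ is admissible and the averages over large cubes are nonempty. On this event, if $\tilde n$ is large enough, the errors $g_1=u'-u$ and $g_3=\psi'-\psi$ of every admissible $\theta'\in\Theta_\eta$ satisfy:*

*(a) $\|g_k\|_\infty\lesssim\tilde n^{-r_k/(2r_k+D)}$ for $k=1,3$.*

*(b) On $\mathbb A$-large cubes, $|\mathbb A_Q(K_j'-K_j)|\lesssim(\tilde N\ell^d)^{-1/2}+\delta_N^{8/5}$ for $j=2,3$.*

*(c) On $\mathbb B$-large cubes, $|\mathbb B_Qg_k|\lesssim(\tilde n\ell^D)^{-1/2}+\ell^{\beta\wedge2}(\delta_N+\|g_1\|_Q+\|g_3\|_Q)$ for $k=1,3$.*

**Step 2.** By (1), part (b) controls expressions of the form $w^kg-e$. The weight $w$ is close to $u$, and $e$ is the error in a noise moment. The next lemma is deterministic and separates $g$ from $e$.

**Lemma 2** *Let $k\in\{1,3\}$ and $r=r_k$. Let $w,g,e$ have bounded norms in $C^\beta,C^r,C^\eta$, respectively. If $\eta>r+k$, suppose that $w$ crosses zero regularly with a fixed constant. Let $\varepsilon>0$ be sufficiently small with $\varepsilon^2\ge\mathcal R_k(\tilde n,\tilde N)$, and put $h=\varepsilon^{2/(2r+k)}$. Suppose that:*

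*(H1) $\|g\|_\infty\lesssim\tilde n^{-r/(2r+D)}$.*

*(H2) $|\mathbb A_Q(w^kg-e)|\lesssim(\tilde N\ell^d)^{-1/2}+\varepsilon(\|w\|_Q\vee h)^{k/2}$ on $\mathbb A$-large cubes.*

*(H3) $|\mathbb B_Qg|\lesssim(\tilde n\ell^D)^{-1/2}+\varepsilon t^{-k/2}$ whenever $t\le1$, $Q$ is $\mathbb B$-large, $\ell\le t\wedge\varepsilon^{1/\eta}$, and $|w|\ge t/2$ on $Q$.*

*Then $|g|\lesssim\varepsilon(|w|\vee h)^{-k/2}$ on $\mathcal X$.*

Away from the zeros of $w$, the complete records determine $e$ on a coarse scale. Near the zeros there may be too few of them. There we use that $w^kg$ vanishes to order $k$, so the incomplete records themselves determine the low-order Taylor coefficients of $e$.

**Step 3.** For the lower bound, we place bumps of height $a$ and width $s$ where the effect has size $t$.

**Lemma 3** *Let $(k,r)=(1,\beta)$ or $(3,\alpha)$. Let $0<s\le t\le1$, $0<a\le s^r$ and $ns^Da^2\le1$. Suppose that*
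$$\text{(A)}\ \ Ns^d(t^ka)^2\le1\qquad\text{or}\qquad\text{(B)}\ \ t^ka\le s^\eta .$$
*Then $\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E\,\epsilon_{\rm PEHE}(\hat\tau)\gtrsim t^ka^2$.*

In case (A), the bumps are too faint to detect. In case (B), the noise compensates for them exactly, and the law of $(X,Y)$ does not change.

We can now state the main result.

**Theorem 1**

*(i) (Generalization bound.) Let Assumptions 1–3 hold. If $\eta>\beta+1$, let Assumption 4 hold too. With probability at least $1-1/N$, every admissible $\theta'\in\Theta_\eta$ satisfies, for all $x$,*
$$(\tau'(x)-\tau(x))^2\lesssim\log N\cdot\min\Big\{n^{-\frac{2\beta}{2\beta+D}},\ \frac{\mathcal R(n,N)}{|\tau(x)|}\Big\}.$$

*(ii) (Minimax rate.) For all $1\le n\le N$,*
$$\mathcal R(n,N)\ \lesssim\ \inf_{\hat\tau}\sup_{\mathcal P}\mathbb E\,\epsilon_{\rm PEHE}(\hat\tau)\ \lesssim\ \mathcal R(n,N)\log^2N .$$

*(iii) (Limits.) An estimator that does not use the outcomes of incomplete records has worst-case risk $\gtrsim n^{-2\beta/(2\beta+D)}$ over $\mathcal P$. Without Assumption 4, every estimator has at least this worst-case risk. Both claims hold even if $\pi,\sigma^2,\kappa$ are known constants.*

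We add three remarks.

First, if $\beta\le d/2$ and $\eta\ge D/2$, then
$$\mathcal R\asymp N^{-\frac{2\beta}{2\beta+d}}+n^{-\frac{2\eta}{2\eta+D}}. \tag{4}$$
The first term is the rate with every treatment recorded. Missingness and shift enter only the second term, which does not involve the smoothness of the effect. In general, $\mathcal R\asymp n^{-2\beta/(2\beta+D)}$ if $\eta=\beta$. If $\eta>\beta$ and $N\ge n^{1+c}$ for some $c>0$, then $\mathcal R$ is smaller than this by a power of $n$.

Second, part (i) is informative without Assumption 4, because $\eta$ can always be replaced by $\eta\wedge(\beta+1)$. It then gives a gain wherever the effect is not close to zero.

Third, suppose that $\alpha\ge\eta$, as in a randomized trial. Then Assumption 3.2 can be replaced by the single condition $\mathbb E[\xi^2\mid X]\in\mathcal H(\eta)$. The arms may have different variances, and third moments are unrestricted (Supplement A.5).

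## 5 CATE ESTIMATION ALGORITHM

Theorem 1(i) holds for every admissible candidate, and the tests (3) do not involve $\eta$, $n$ or $D$. We therefore choose the admissible candidate with the smoothest noise. Selecting a simple fit subject to multiscale residual tests is an idea of Nemirovski (1985) and Davies and Kovac (2001).

**Algorithm 1.** *Input:* the data and $\alpha,\beta,L$.

1. For each $\eta'\ge\beta$, let $\mathcal F_{\eta'}$ be the set of admissible candidates in $\Theta_{\eta'}$.
2. If all these sets are empty, return $\hat\tau=0$.
3. Otherwise, choose $\hat\theta$ measurably in the intersection of the nonempty sets, and return $\hat\tau=\hat\mu_1-\hat\mu_0$.

The sets are nested and compact, so the intersection is nonempty. Whenever the truth is admissible, $\hat\theta$ lies in $\mathcal F_\eta$ for the true $\eta$. Hence this one estimator attains the upper bound of Theorem 1(ii) for all $\eta$, $n$ and $D$.

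## 6 EXAMPLES

Let $d=10$, $\alpha=\beta=2$ and $n=\sqrt N$. Table 1 evaluates (2). With every treatment recorded, the exponent would be $2/7$.

| Shift | Outcomes of incomplete records unused | $\eta=2$ | $\eta=4$ | $\eta=8$ | $\eta=16$ |
|---|---|---|---|---|---|
| $D=10$ | $1/7$ | $1/7$ | $3/14$ | $2/7$ | $2/7$ |
| $D=20$ | $1/12$ | $1/12$ | $1/8$ | $13/60$ | $2/7$ |

*Table 1: The exponent $c$ in the optimal risk $N^{-c}$, ignoring logarithms.*

In the range of (4), the complete-data rate is reached once $n\gtrsim N^{\beta(2\eta+D)/(\eta(2\beta+d))}$. If the noise moments are constant, every $\eta$ is allowed. Then $n=N^{2\beta/(2\beta+d)+c}$ suffices for any $c>0$, however large the fixed shift exponent $D$ is.

## 7 DISCUSSION

The price of missing treatments, and of the shift they create, is set by the smoothness of the noise. Balancing or re-weighting the complete records cannot achieve it. The improvement comes from the variance and skewness of outcomes whose treatment is unknown.

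The results have limits. Our bounds differ by a factor $\log^2N$. Algorithm 1 solves a nonconvex feasibility problem, and we do not claim that it is computationally efficient. We do not cover propensity scores rougher than the outcome regressions. Finally, for binary outcomes the noise variance is a function of the means, so one should not expect $\eta>\beta$.

## References

- Aragam, B. and Yang, R. (2023). Uniform consistency in nonparametric mixture models. *Annals of Statistics* 51.
- Castelli, V. and Cover, T. (1996). The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. *IEEE Transactions on Information Theory* 42.
- Chen, X., Hu, Y. and Lewbel, A. (2008). Nonparametric identification of regression models containing a misclassified dichotomous regressor without instruments. *Economics Letters* 100.
- Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Annals of Statistics* 29.
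- Du, S., Koushik, J., Singh, A. and Póczos, B. (2017). Hypothesis transfer learning via transformation functions. *NeurIPS*.
- Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46.
- Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
- Huang, M., Li, R. and Wang, S. (2013). Nonparametric mixture of regression models. *JASA* 108.
- Kennedy, E. (2020). Efficient nonparametric causal inference with missing exposure information. *International Journal of Biostatistics* 16.
- Kennedy, E., Balakrishnan, S., Robins, J. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52.
- Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.
- Kpotufe, S. and Martinet, G. (2021). Marginal singularity and the benefits of labels in covariate-shift. *Annals of Statistics* 49.
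- Kuzmanovic, M., Hatt, T. and Feuerriegel, S. (2023). Estimating conditional average treatment effects with missing treatment information. *AISTATS*. arXiv:2203.01422.
- Lim, J. and Reiter, J. (2026). Bayesian imputation for conditional average treatment effect estimation with missing binary treatments. arXiv:2612.04553.
- Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.
- Nemirovski, A. (1985). Nonparametric estimation of smooth regression functions. *Soviet Journal of Computer and Systems Sciences* 23.
- Sundberg, J., Ghani, R., Ben-Michael, E. and Kennedy, E. (2026). Learning who to treat when treatment is missing. arXiv:2607.14346.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Zuo, S., Wang, Y. and Yang, F. (2026). Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378.

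## A PROOF OF THEOREM 1

### A.1 Two elementary facts

All polynomials below have bounded degree. After rescaling a cube to unit size, all norms on them are equivalent.

**Fact 1.** Divide $Q$ into a sufficiently large fixed number of equal dyadic subcubes, called its *cells*. A polynomial $P$ has $\|\nabla P\|_Q\lesssim\|P\|_Q/\ell$. Hence there is a cell on which $P$ has constant sign and $|P|\ge\|P\|_Q/2$. Averaging over that cell shows that, for every function $f$,
$$\|f\|_Q\lesssim\|f-P\|_Q+\max_{\text{cells }Q'}|\mathbb A_{Q'}f|, \tag{5}$$
provided the averages are nonempty. The same holds for $\mathbb B$. The positions of the records within a cell do not matter.

**Fact 2.** Let $f$ have bounded $C^\beta$ norm and cross zero regularly. Its gradient is uniformly Hölder continuous. So, if $|f(x)|$ is small, there is a coordinate segment in $\mathcal X$ of fixed length, centered at $x$, on which the slope of $f$ is bounded away from zero. For every small $|y|$, this segment contains a point $x'$ with
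$$f(x')=y,\qquad |x'-x|\lesssim|f(x)|+|y|,\qquad |\nabla f(x')|\asymp1 .$$
Moreover, $\operatorname{vol}\{|f|\le t\}\lesssim t$. To see this, partition $\mathcal X$ into small cubes of fixed size. On each, either $|f|$ or one partial derivative is bounded away from zero. In the second case, integrate along that coordinate.

### A.2 Proof of Lemma 1

There are $O(N^d)$ tests. At the true $\theta$, the residuals in (3) are bounded, independent and centered, given all $X_i$ and $R_i$. Apply Hoeffding's inequality to them and Chernoff's inequality to the counts. For large $\lambda$ and $C_0$, with probability at least $1-1/N$, the truth is admissible, $N_Q\gtrsim N\ell^d$ on $\mathbb A$-large cubes, and $n_Q\gtrsim n\ell^D$ on $\mathbb B$-large cubes.

Subtract the tests for $\theta$ and $\theta'$. On the respective large cubes, every polynomial $P$ of degree less than $\beta$ satisfies
$$|\mathbb A_Q[P(M_j'-M_j)]|\lesssim\frac{\|P\|_Q}{(\tilde N\ell^d)^{1/2}},\qquad |\mathbb B_Q[P(\Lambda_j'-\Lambda_j)]|\lesssim\frac{\|P\|_Q}{(\tilde n\ell^D)^{1/2}}. \tag{6}$$

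**(a)** The differences in (6) are bounded in $C^\beta$, and $\pi'-\pi$ is bounded in $C^\alpha$. Apply (5) with Taylor polynomials, on cubes whose side balances the two terms. This gives
$$\|M'-M\|_\infty\lesssim\delta_N,\qquad \|\Lambda'-\Lambda\|_\infty\lesssim\tilde n^{-\frac\beta{2\beta+D}},\qquad \|\pi'-\pi\|_\infty\lesssim\tilde n^{-\frac\alpha{2\alpha+D}}. \tag{7}$$
Since $u$ is a smooth function of $\Lambda$ and $\psi$ is a smooth function of $\pi$, part (a) follows.

**(b)** Each $K_j$ is a polynomial in $M$. By (7), $K_j'-K_j$ equals $O(\delta_N^2)$ plus a sum of terms $\phi\Delta$, where $\Delta=M_i'-M_i$ and $\phi$ is bounded in $C^\beta$.

Let $\ell_0\asymp\tilde N^{-1/(2\beta+d)}$ be dyadic. If $\ell\le\ell_0$, the claim follows from (7). Otherwise, let $\phi_s$ be the piecewise Taylor approximation of $\phi$ on dyadic cubes of side $s$. Then
$$\phi=\phi_\ell+\sum_{\ell_0\le s<\ell}(\phi_s-\phi_{2s})+O(\ell_0^\beta),$$
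where the sum is over dyadic $s$. On each cube of side $s$, the difference $\phi_s-\phi_{2s}$ is a polynomial of size $O(s^\beta)$. Also, $\mathbb A_Q$ is a convex combination of the averages over these cubes. Thus (6) and (7) give
$$|\mathbb A_Q(\phi\Delta)|\lesssim(\tilde N\ell^d)^{-1/2}+\tilde N^{-1/2}\sum_{\ell_0\le s<\ell}s^{\beta-d/2}+\delta_N^2 .$$
The middle term is $O(\tilde N^{-1/2})$ if $\beta>d/2$, and $O(\delta_N^2\log(1/\delta_N))$ otherwise. This proves (b).

**(c)** Integrating along the segment from $\Lambda$ to $\Lambda'$ gives $g_k=\sum_j\phi_j(\Lambda_j'-\Lambda_j)$, with $\phi_j$ bounded in $C^\beta$. Replace each $\phi_j$ by its affine Taylor polynomial on $Q$ and use (6). The replacement costs $O(\ell^{\beta\wedge2}\|\Lambda'-\Lambda\|_Q)$. Since $\Lambda$ is a smooth function of $(m,u,\psi)$, we have $|\Lambda'-\Lambda|\lesssim\delta_N+|g_1|+|g_3|$. ∎

### A.3 Proof of Lemma 2

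**Scales.** For $0<t\le1$, define the target accuracy, a fine scale and a coarse scale:
$$a(t)=\varepsilon t^{-k/2},\qquad s(t)=a(t)^{1/r},\qquad S(t)=(a(t)t^k)^{1/\eta}.$$
Note that $s(h)=h$ and $S\le\varepsilon^{1/\eta}$. We must show that $|g(x)|\lesssim a(t\vee h)$ for $t=|w(x)|\wedge1$.

Let $\ell_*=\tilde n^{-1/(2r+D)}$, and define $t_*$ by $\varepsilon t_*^{-k/2}=\ell_*^r$. If $t_*\ge1$, then (H1) proves the lemma. Assume therefore that $t_*<1$. Put $\bar h=h\vee t_*$. Put $H=\varepsilon^{2/(2\eta-k)}$ if $\eta>r+k$, and $H=0$ otherwise. We claim that
$$s\le t\wedge S,\qquad \tilde Ns^d(at^k)^2\ge1\qquad\text{for }\bar h\le t\le1, \tag{8}$$
$$S\le t,\qquad \tilde nS^Da^2\ge1\qquad\text{for }\bar h\vee H\le t\le1. \tag{9}$$

For $t\ge h$ we have $s\le h\le t$. Next,
$$\tilde Ns^d(at^k)^2=\tilde N\varepsilon^{2+d/r}\,t^{k(1-d/(2r))}.$$
If $r\le d/2$, this is smallest at $t=1$, where it is at least one by the first term of (2). If $r>d/2$, it increases in $t$. Its values at $h$ and $t_*$ are $\tilde Nh^{2r+d+2k}$ and $\tilde N\varepsilon^4\ell_*^{d-2r}$. By the second term of (2), at least one of these is at least one.

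The quantity $\tilde nS^Da^2$ is a multiple of a power of $t$. It is at least one at $t=1$, by the third term of (2), so it suffices to check it at one point at or below $\bar h\vee H$. There are two cases.

- *Case $\eta\le r+k$.* Here $b=r$, so $\varepsilon^2\ge\ell_*^{\eta+r}\ge\ell_*^{2r+k}$. Hence $h\ge\ell_*$, so $a(h)\ge a(t_*)$ and $\bar h=t_*$. Also $S(t_*)^\eta=\varepsilon^2\ell_*^{-r}\ge\ell_*^\eta$. Thus $S\ge\ell_*=s$ and $\tilde nS^Da^2\ge1$ at $t_*$. The inequality $s\le S$ persists for larger $t$. Finally, $S^\eta=s^rt^k\le t^{r+k}\le t^\eta$.
- *Case $\eta>r+k$.* Here $b=\eta-k$ and $H>h$. For $t\ge h$ we have $s^\eta\le s^rt^k=S^\eta$. For $t\ge H$ we have $S\le t$. At $t=H$ we have $S=H$ and $a=H^b$. Since $H^{\eta+b}=\varepsilon^2$, the fourth term of (2) gives $\tilde nH^{2b+D}\ge1$.

This proves (8) and (9). They imply $\tilde Ns^d\ge\varepsilon^{-2}$ and $\tilde nS^D\ge h^{-2r}$. Hence, for small $\varepsilon$, all cells used below are large.

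Fix a small $c>0$ such that $t/2\le|w|\lesssim t$ on every cube of side at most $ct$ that contains a point with $|w|\wedge1=t$. *Fine* and *coarse* cubes have sides $cs(t)$ and $cS(t)$, rounded down to dyadic numbers. Put $F=w^kg-e$ and $\omega=(h\vee H)^{(\beta\wedge2)-1}$. Then $\omega\to0$ as $\varepsilon\to0$.

**Fine cubes.** Let $t\ge\bar h$, and let $Q$ be a fine cube on which $t/2\le|w|\lesssim t$. On $Q$:

- $w$ is within $O(\omega t)$ of an affine function;
- $g$ is within $O(a)$ of a polynomial;
- $e$ is within $O(s^\eta)=O(at^k)$ of a polynomial.

So $F$ is within $O(t^k(a+\omega\|g\|_Q))$ of a polynomial. By (H2) and (8), its cell averages are $O(at^k)$. Therefore (5) gives $\|F\|_Q\lesssim t^k(a+\omega\|g\|_Q)$. We also have $t^k\|g\|_Q\lesssim\|F\|_Q+\|e\|_Q$. For small $\omega$, these yield
$$\|g\|_Q\lesssim a+t^{-k}\|e\|_Q,\qquad \|F\|_Q\lesssim at^k+\omega\|e\|_Q. \tag{10}$$

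**Coarse cubes.** Let $t=|w(x)|\wedge1\ge\bar h\vee H$, and let $Q$ be the coarse cube containing $x$. By (8) and (9), it is a union of fine cubes as above. So (10) holds on $Q$.

Let $P$ be a Taylor polynomial of $e$ on $Q$, so that $\|e-P\|_Q\lesssim at^k$. On $Q$,
$$g=w^{-k}\big(P+O(at^k+\omega\|e\|_Q)\big).$$
Average over the complete records in the cell that Fact 1 provides for $P$. There, $P$ and $w$ have constant signs. By (H3) and (9), the average of $g$ is $O(a)$. Hence $\|P\|_Q\lesssim at^k+\omega\|e\|_Q$. Absorbing the last term and using (10), we get
$$\|e\|_Q\lesssim at^k,\qquad \|g\|_Q\lesssim a. \tag{11}$$

If $H\le\bar h$, then $\bar h=t_*$ in both cases above. The remaining points have $t<t_*$, and (H1) gives $|g|\lesssim a(t_*)\le a(t\vee h)$. It remains to treat $H>\bar h$ and $t=|w(x)|<H$.

**Near a zero.** By Fact 2, there are points $x'$ and $z$ with
$$w(x')=H,\quad|x'-x|\lesssim H,\qquad w(z)=0,\quad|z-x|\lesssim t .$$
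By (11), $|e|\lesssim H^\eta$ on a cube of side $\asymp H$ containing $x'$. Taylor's theorem and norm equivalence then give $|\partial^\nu e|\lesssim H^{\eta-|\nu|}$ for $|\nu|<\eta$, within distance $O(H)$ of $x'$.

Let $P_0$ be the Taylor polynomial of $e$ at $z$ of degree $(k-1)/2$. Since $H^\eta=\varepsilon H^{k/2}$, for $|y-z|\lesssim H$ we have
$$|e(y)-P_0(y)|\lesssim\varepsilon H^{-1/2}|y-z|^{(k+1)/2}\lesssim\varepsilon|y-z|^{k/2}. \tag{12}$$
If $\bar h=h$, let $G$ be the Taylor polynomial of $g$ at $z$. Otherwise let $G=0$ and use (H1). In both cases, $|g-G|\lesssim a(\bar h)$ within distance $O(\bar h)$ of $z$.

Let $Q_0\ni z$ be a dyadic cube of side $\asymp\bar h$, and put $W(y)=\nabla w(z)\cdot(y-z)$. On $Q_0$,
$$F=W^kG-P_0+O\big(\varepsilon\bar h^{k/2}+\omega\bar h^k\|G\|_{Q_0}\big).$$
The cell averages of $F$ are $O(\varepsilon\bar h^{k/2})$, by (H2) and by (8) at $t=\bar h$.

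In the variable $y-z$, all monomials of $W^kG$ have degree at least $k$, while those of $P_0$ have smaller degree. Multiplication by $W^k$ is injective, and $|\nabla w(z)|\asymp1$. Rescaling and compactness therefore give
$$\bar h^k\|G\|_{Q_0}+\|P_0\|_{Q_0}\lesssim\|W^kG-P_0\|_{Q_0}.$$
Apply (5) and absorb the term containing $\omega$. We obtain
$$\|G\|_{Q_0}\lesssim a(\bar h),\qquad \|P_0\|_{Q_0}\lesssim\varepsilon\bar h^{k/2}.$$

If $t<\bar h$, then $|x-z|\lesssim\bar h$, so $|g(x)|\lesssim a(\bar h)\le a(t\vee h)$. If $\bar h\le t<H$, then on the fine cube containing $x$,
$$|P_0|\lesssim\varepsilon\bar h^{k/2}(t/\bar h)^{(k-1)/2}\le\varepsilon t^{k/2}.$$
By (12), $|e|\lesssim\varepsilon t^{k/2}=at^k$ on that cube. Now (10) gives $|g(x)|\lesssim a(t)$. ∎

### A.4 Proof of Lemma 3

**Realizing a parameter.** Equip $\{0,1\}\times[-1,1]$ with the uniform law, and write $Z=2T-1$. Given $\theta(x)$, let $p_\theta(\cdot\mid x)$ be the unique function in the span of
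$$1,\ Y,\ Y^2,\ Y^3,\ Z,\ ZY,\ ZY^2$$
whose integrals against these seven functions are
$$1,\ \ M_1,\ \ M_2,\ \ M_3,\ \ 2\pi-1,\ \ \pi\mu_1-(1-\pi)\mu_0,\ \ \pi(\mu_1^2+\sigma^2)-(1-\pi)(\mu_0^2+\sigma^2).$$
At $(m,u,\psi,\sigma^2,\kappa)=(0,0,0,\tfrac13,0)$, this function equals one. In a fixed neighborhood of that value, it is a density bounded below by $1/2$ and Lipschitz in the parameter.

By construction it has propensity $\pi$, arm means $\mu_0,\mu_1$ and arm variances $\sigma^2$. By (1), its third noise moment is $\kappa$. Its $Y$-marginal is an affine function of $(M_1,M_2,M_3)$ alone. Take $X$ uniform. Given $X$, draw $T,Y_0,Y_1$ independently from the corresponding laws, and draw $R$ independently of them.

**The family.** Choose a dyadic $s'\in(s/64,s/32]$. Consider the dyadic cubes of side $2s'$ inside $\{t/4\le x_1-\tfrac12\le t/2\}$, and select one child of each. This gives cubes $Q_1,\dots,Q_J$ with $J\asymp ts^{-d}$. Let $\varphi_i$ be a fixed smooth bump, rescaled to have support inside $Q_i$.

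Let the recording probability be $\frac n{2N}(s')^{D-d}$ on the selected cubes and $\frac n{2N}$ elsewhere. Assumption 2 holds for $\ell\le s'$ because $(s')^{D-d}\ell^d\ge\ell^D$. It holds for larger cubes because at least half of their volume is not selected.

Fix a small $c_0>0$, and then a much smaller $c>0$. Put $m=0$, $u_0=c_0(x_1-\frac12)$ and $\psi_0=c_0$. For $v\in\{\pm1\}^J$, let $g_v=ca\sum_iv_i\varphi_i$ and
$$(u,\psi)=(u_0+g_v,\ \psi_0)\ \text{ if }k=1,\qquad (u,\psi)=(u_0,\ \psi_0+g_v)\ \text{ if }k=3 .$$
Since $a\le s^r$ and $r\ge\beta$, Assumption 3.1 holds. Since $|\nabla g_v|\lesssim c$, we have $\partial_1\tau\ge c_0$. Also $\tau=0$ on $\{x_1=\frac12\}$. So Assumption 4 holds for large $L$.

In case (A), take $\sigma^2=\frac13$ and $\kappa=0$. Flipping $v_i$ changes $K_2$ and $K_3$ by $O(ct^ka)$, and only on $Q_i$.

In case (B), take
$$\sigma^2=\tfrac13+u_0^2-u^2,\qquad \kappa=u_0^3\psi_0-u^3\psi .$$
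Because $a\le s\le t$, the derivatives of order $j$ of $\sigma^2-\frac13$ and of $\kappa$ are $O(ct^kas^{-j})$. Hence $\sigma^2,\kappa\in\mathcal H(\eta)$ by (B). The law of $(X,Y)$ does not depend on $v$.

**Testing.** Flipping $v_i$ changes $p_\theta$ by $O(ca)$ on $Q_i$. We bound the Kullback–Leibler divergence of one record by its $\chi^2$ divergence. For the whole sample, this gives
$$\mathrm{KL}\lesssim c^2ns^Da^2+c^2Ns^d(t^ka)^2\,\mathbf 1\{\text{case (A)}\}\lesssim c^2.$$
On $Q_i$, the effect $\tau=u\sqrt{4+\psi^2}$ depends only on $v_i$. Flipping $v_i$ changes it by $\gtrsim s^dt^{k-1}a^2$ in squared $L^2(Q_i)$ norm. For $k=3$, this uses $\psi_0\ne0$ and $u_0\asymp t$.

Assouad's lemma states that, if neighboring hypotheses have bounded divergence, every estimator of $v$ has worst-case expected Hamming error $\gtrsim J$ (Tsybakov, 2009, Theorem 2.12). The risk is therefore $\gtrsim Js^dt^{k-1}a^2\asymp t^ka^2$. ∎

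### A.5 Completing the proof

**Part (i).** We have $\mathcal R\ge1/n$, so the claim is trivial if $\tilde n$ is bounded. Let $\tilde n$ be large, and work on the event of Lemma 1. Put $w=(u+u')/2$.

Lemma 2 requires a crossing condition only if $\eta>r_k+k$, which implies $\eta>\beta+1$. In that case $u$ crosses zero regularly, by Assumption 4. The error $g_1$ is uniformly small and bounded in $C^\beta$ with $\beta>1$, so it is small in $C^1$. Hence $w$ also crosses zero regularly, with a fixed constant.

Define
$$E=\big\||w|^{1/2}g_1\big\|_\infty+\big\||w|^{3/2}g_3\big\|_\infty,\qquad \gamma=\frac{(\beta\wedge2)-1}\eta,\qquad \varepsilon=\mathcal R(\tilde n,\tilde N)^{1/2}\vee E^{1+\gamma}.$$
By Lemma 1(a), $E$ and $\varepsilon$ are small when $\tilde n$ is large. Also $\delta_N\le\varepsilon$ and $\varepsilon^\gamma E\le\varepsilon^{\gamma+1/(1+\gamma)}\le\varepsilon$. Put $h_k=\varepsilon^{2/(2r_k+k)}$, so that $h_1\le h_3$.

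We check the hypotheses of Lemma 2. Condition (H1) is Lemma 1(a). On the cubes in (H3), the last term of Lemma 1(c) is
$$\lesssim\ell^{\beta\wedge2}(\varepsilon+Et^{-3/2})\le\varepsilon+\varepsilon^\gamma Et^{-1/2}\lesssim\varepsilon t^{-1/2}.$$
This gives (H3) for both values of $k$. For (H2), note that $\delta_N^{8/5}\le\varepsilon h_k^{k/2}$, because $k/(2r_k+k)\le3/5$.

For $k=1$, take $e=(\sigma^2-\sigma'^2)/2$. Then $wg_1-e=(K_2'-K_2)/2$, so Lemma 1(b) gives (H2). By Lemma 2,
$$|g_1|\lesssim\varepsilon(|w|\vee h_1)^{-1/2}\le h_1^\beta\le h_1. \tag{13}$$

For $k=3$, take $e=\kappa-\kappa'$. Then
$$w^3g_3-e=K_3'-K_3+O\big((|w|+|g_1|)^2|g_1|\big).$$
By (13), the remainder is $O(\varepsilon(|w|\vee h_3)^{3/2})$. So (H2) holds again, and
$$|g_3|\lesssim\varepsilon(|w|\vee h_3)^{-3/2}. \tag{14}$$

Bounds (13) and (14) give $E\lesssim\varepsilon$. If $\varepsilon=E^{1+\gamma}$, this is impossible for small $E$. Hence $\varepsilon^2=\mathcal R(\tilde n,\tilde N)$.

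Replacing $(n,N)$ by $(\tilde n,\tilde N)$ multiplies each of the first three terms of (2) by at most $\log N$. The same holds for the fourth term whenever it exceeds the third. So $\varepsilon^2\lesssim\mathcal R(n,N)\log N$.

By (13), $|\tau|\lesssim|w|\vee h_1$. Therefore
$$|\tau'-\tau|\lesssim|g_1|+|w||g_3|\lesssim\varepsilon(|w|\vee h_1)^{-1/2}\lesssim\varepsilon|\tau|^{-1/2}.$$
The other term in the minimum follows from Lemma 1(a).

**Part (ii), upper bound.** Apply part (i) to Algorithm 1. By Fact 2, $\mathbb P(|\tau(X)|\le t)\lesssim t$. Hence
$$\mathbb E\min\{1,\mathcal R/|\tau(X)|\}\lesssim\mathcal R\log N.$$
The exceptional event contributes $O(1/N)=O(\mathcal R)$.

**Part (ii), lower bound.** If $\alpha>\eta$, then $\mathcal R_3\lesssim n^{-2\eta/(2\eta+D)}\le\mathcal R_1$. So it suffices to consider $(k,r)=(1,\beta)$, and $(k,r)=(3,\alpha)$ with $\alpha\le\eta$. Apply Lemma 3 with the following choices.

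| Case | $s$ | $a$ | $t^k$ | $t^ka^2$ |
|---|---|---|---|---|
| (A) | $N^{-1/(2r+d)}$ | $s^r$ | $1$ | $N^{-2r/(2r+d)}$ |
| (A) | $s_k$ | $s^r$ | $(Ns^{2r+d})^{-1/2}$ | $N^{-1/2}s_k^{r-d/2}$ |
| (B) | $n^{-1/(2\eta+D)}$ | $s^\eta$ | $1$ | $n^{-2\eta/(2\eta+D)}$ |
| (B) | $n^{-1/(2b+D)}$ | $s^b$ | $s^{\eta-b}$ | $n^{-(\eta+b)/(2b+D)}$ |

Each row satisfies $ns^Da^2\le1$. In the second row, $s\le t\le1$ because $N^{-1/(2r+d)}\le s_k\le N^{-1/(2r+d+2k)}$. In the fourth row, it holds because $0\le\eta-b\le k$. The last column lists the four terms of $\mathcal R_k$.

**Part (iii).** Use the family of Section A.4 with $k=1$, $t=1$, $s=n^{-1/(2\beta+D)}$, $a=s^\beta$ and constant noise moments. If the outcomes of incomplete records are discarded, only complete records contribute to the divergence. It is $O(c^2)$, so the risk is $\gtrsim a^2=n^{-2\beta/(2\beta+D)}$.

For the second claim, take $u_0=\psi_0=0$ in the same family. Then $K_2=g_v^2+\frac13$ and $K_3=0$ do not depend on $v$. The incomplete records carry no information even with their outcomes, and the same bound follows.

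**The case $\alpha\ge\eta$.** Here (14) follows directly from Lemma 1(a), since $\tilde n^{-\eta/(2\eta+D)}\le\varepsilon$. So $K_3$ is never used, and we may delete $\kappa$ and the tests involving $Y^3$. The identity $K_2=u^2+\sigma^2$ holds with $\sigma^2=\mathbb E[\xi^2\mid X]$, whether or not the arm variances agree. The lower bounds remain valid because the class only grows. This proves the third remark after Theorem 1. ∎
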